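\documentclass[12pt,leqno]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\mid}{\,|\,}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{{\mathcal L}}{\longrightarrow}}
\newcommand{\oP}{o_{\PP}}
\newcommand{\OP}{O_{\PP}}
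\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}{Theorem.}[section]
\newtheorem{Pro}{Proposition.}[section]
\newtheorem{Def}{Definition.}[section]
\theorembodyfont{\rm}
\newtheorem{Rem}{Remark.}[section]

\begin{document}

\begin{center}
{\bfseries\Large Minimax unit root testing for INAR models\\[1mm] of unknown and growing order}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The smallest distance from a unit root that can be detected from $n$ observations of an INAR($p$) process is determined, up to constants, for all $2\leq p\leq n/4$. The coefficients are unknown, and so is the innovation law, whose mean is bounded below and whose second moment is bounded above. The distance is $p^{1/2}/n$ for a zero start. It is $p^{2/3}/n$ if the initial values are unrestricted under the null hypothesis and have at most the stationary mean under the alternative. For $p=o(n)$, under further moment conditions on the innovations and initial values, a test is constructed whose size is asymptotically exact uniformly over primitive and nonprimitive models. Its local power is optimal in two regimes and optimal to first order in a third. In one of these regimes no test can retain this power if $p$ is proportional to $n$.
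\end{abstract}

\section{Introduction and main results}\label{sec_intro}

Integer-valued autoregressive (INAR) models describe series of counts. The first order model is due to McKenzie \cite{McK} and Al-Osh and Alzaid \cite{AloAlz}, and we work with its extension to order $p$ by Du and Li \cite{DuLi}. Such a model is called stable if the sum of its coefficients is less than one, and unstable if the sum equals one. A unit root test has to decide between these two cases.

The known limit theory for unstable models depends strongly on the coefficients. Barczy et al.\ \cite{BIP11} obtained a squared Bessel limit for primitive unstable INAR($p$) processes, that is, when the lags with positive coefficients have greatest common divisor one. In \cite{BIP14} they described the conditional least squares (CLS) estimator for primitive unstable INAR(2) models. The two remaining INAR(2) models are treated in Barczy et al.\ \cite{BIP10}, which is the starting point of the present work. At the parameter $(1,0)$ the CLS estimator is asymptotically normal with rate $\sqrt n$, while at $(0,1)$ it has a Dickey--Fuller limit with rate $n$. Both limits live on the line $x+y=0$, so neither yields a test for the sum of the coefficients. The stated motivation of \cite{BIP10} is the lack of a unit root test for general INAR($p$) models.

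Tests are available for low orders. Hellstr\"om \cite{Hel} studied the Dickey--Fuller statistic for INAR(1) models. For these models the CLS estimator has rate $n^{3/2}$ near the unit root (Isp\'any et al.\ \cite{IPZ}), and Drost et al.\ \cite{DAW} found a Poisson limit experiment at distance $n^{-2}$. Barreto-Souza and Chan \cite{BSC} gave a test for the Poisson INARCH(1) model. The closest earlier result is that of Lu and Isp\'any \cite{LuIsp}. Their test is asymptotically valid at a fixed INAR(2) model with both coefficients in $(0,1)$ and a finite eighth innovation moment, and it is consistent against fixed alternatives.

In applications neither the order nor the period is known. For real-valued series one fits an autoregression of growing order, $o(n^{1/3})$ in Said and Dickey \cite{SaiDic} and $o(n^{1/2})$ in Chang and Park \cite{ChaPar}. These results concern a fixed process, and over unrestricted dynamics the size cannot be controlled without losing all power, see Faust \cite{Fau}. We show that for INAR models, whose coefficients are nonnegative, uniform testing is possible for orders proportional to the sample size, and we find the price of the unknown order. We are not aware of earlier unit root tests for INAR models of growing order.

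\begin{Def}
Let $\alpha_1,\dots,\alpha_p\geq0$ with $\sum_i\alpha_i\leq1$. An INAR($p$) process is given by
\begin{equation}\label{INAR}
 X_k=\sum_{i=1}^p\sum_{j=1}^{X_{k-i}}\xi_{k,i,j}+\vare_k,\qquad k\in\NN .
\end{equation}
Here $\xi_{k,i,j}$ is a Bernoulli variable with mean $\alpha_i$, the innovations $\vare_k$ are identically distributed, the innovations and initial values are nonnegative integers, and the $\xi_{k,i,j}$, the $\vare_k$ and the vector $(X_{1-p},\dots,X_0)$ are mutually independent.
\end{Def}

Any of the coefficients may vanish, so $p$ is only an upper bound for the order, and every period is allowed. A model consists of the coefficients, the innovation law and the law of the initial values. We observe $X_1,\dots,X_n$. Let $\mu$ and $\tau^2$ be the mean and the variance of $\vare_1$, and put
\[
 \delta:=1-\sum_{i=1}^p\alpha_i,\qquad m:=\sum_{i=1}^p i\alpha_i,\qquad
 \sigma^2:=\sum_{i=1}^p\alpha_i(1-\alpha_i).
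\]
Fix $\gamma\in(0,1/2)$ and $A\geq5$. Let $\cC_p(A)$ be the class of INAR($p$) models with $\mu\geq1/A$ and $\EE(\vare_1^2)\leq A$. Within this class we consider two testing problems, for $d>0$.
\begin{itemize}
\item[(Z)] \emph{Zero start.} All initial values are zero, and $\delta=0$ is tested against $\delta\geq d$.
\item[(U)] \emph{Unknown start.} The null hypothesis is $\delta=0$, with arbitrary initial values. The alternative is that $\delta\geq d$ and $\EE(X_j)\leq\mu/\delta$ for $j\leq0$.
\end{itemize}
Since $\mu/\delta$ is the stationary mean, the alternative in (U) contains both the stationary processes and those started from zero. Let $d_Z(n,p)$ and $d_U(n,p)$ be the infima of those $d$ for which some test has both error probabilities at most $\gamma$, uniformly over the two hypotheses.

\begin{Thm}\label{main1}
There is a constant $C$, depending only on $A$ and $\gamma$, such that for all $n$ and $p$ with $2\leq p\leq n/4$,
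\[
 \frac{p^{1/2}}{Cn}\leq d_Z(n,p)\leq\frac{Cp^{1/2}}{n},\qquad\qquad
 \frac{p^{2/3}}{Cn}\leq d_U(n,p)\leq\frac{Cp^{2/3}}{n}.
\]
The upper bounds are attained by the tests $\varphi_Z$ and $\varphi_U$ of Section \ref{sec_tests}, each of which checks the feasibility of one linear program.
\end{Thm}

Theorem \ref{main1} is proved in Section \ref{sec_minimax}.

\begin{Rem}
For $p=\lfloor n/4\rfloor$ the number of unknown coefficients is proportional to $n$, and still distances of order $n^{-1/2}$ and $n^{-1/3}$, respectively, are detected. Some bound on the order is necessary: if $p\geq n$ and the start is zero, then adding $\delta$ to $\alpha_n$ makes any model unstable without changing the law of the sample. The lower bound on $\mu$ cannot be dropped either, see Remark \ref{rem_mu}.
\proofend
\end{Rem}

The tests of Theorem \ref{main1} are conservative and depend on $A$. For $p=o(n)$ we construct a test $\psi_n$ that depends only on $n$, $p$ and $\gamma$ and has asymptotically exact size. Let $\cC^*_p(A)$ consist of the models in $\cC_p(A)$ with
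\[
 \tau^2\geq1/A,\qquad \EE(\vare_1^4)\leq A,\qquad \EE(X_j^2)\leq A\quad\text{for } j\leq0 .
\]
For a model with $m>0$ and a sample size $n$, put
\begin{equation}\label{param}
 V:=\tau^2n+\frac{\sigma^2\mu n^2}{2m},\qquad
 \lambda_n:=1-\frac{\tau^2n}{V},\qquad
 \eta_n:=\frac{\sqrt V}{\mu n},\qquad
 c_n:=\frac{\delta\mu n^2}{m\sqrt V}.
\end{equation}
Thus $V$ measures the accumulated noise, $\lambda_n$ is the share of it caused by thinning, $\eta_n$ is the ratio of noise to trend, and $c_n$ is the standardized distance from the unit root. Since $\sigma^2\leq m$, the numbers $\eta_n$ are bounded on $\cC_p^*(A)$.

\begin{Def}
Let $p=p_n=o(n)$. A local sequence is a sequence of models in $\cC^*_{p_n}(A)$ with $m>0$ along which $(\lambda_n,\eta_n,c_n)$ converges to a finite limit $(\lambda,\eta,c)$.
\end{Def}

Every feature of the model may change with $n$. As $\eta_n^2(1-\lambda_n)=\tau^2/(\mu^2n)$, we have $\lambda=1$ whenever $\eta>0$. There are three principal regimes.
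\begin{itemize}
\item $\eta>0$. This holds for fixed unstable coefficients of which at least two are positive.
\item $\eta=0$ and $\lambda=1$. This holds whenever $m\to\infty$ and $\sigma^2$ stays away from zero.
\item $\eta=\lambda=0$. This holds for ordinary and seasonal random walks, such as the two models of \cite{BIP10}.
\end{itemize}

Let $\Phi$ be the standard normal distribution function and $z_\gamma:=\Phi^{-1}(\gamma)$. For $\eta>0$, let $\Gamma_\eta$ be gamma distributed with mean $1$ and variance $\eta^2$, and let $z_\gamma(\eta)$ be the $\gamma$-quantile of $(\Gamma_\eta-1)/\eta$. With $z_\gamma(0):=z_\gamma$ this function is continuous on $[0,\infty)$. Finally, put
\[
 I(\lambda):=\min_{x\in\RR}\int_0^1\frac{(t-x)^2}{1-\lambda+2\lambda t}\,\dd t,
 \qquad\text{so that}\quad I(0)=\frac1{12},\quad I(1)=\frac14 .
\]

\begin{Thm}\label{main2}
Let $p=p_n=o(n)$. The rejection probability of $\psi_n$ converges to $\gamma$, uniformly over the unstable models in $\cC_p^*(A)$. Along every local sequence it converges to
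\[
 \pi(\lambda,\eta,c):=
 \begin{cases}
  \Phi\big(z_\gamma+c\sqrt{I(\lambda)}\big), & \text{if } \eta=0,\\[2mm]
  \PP\Big(\dfrac{1-\ee^{-\eta c}}{\eta c}\,\Gamma_\eta\leq1+\eta z_\gamma(\eta)\Big), & \text{if } \eta>0,
 \end{cases}
\]
where the fraction is read as $1$ if $c=0$.
\end{Thm}

Theorem \ref{main2} is proved in Section \ref{sec_exact}. The last theorem compares $\psi_n$ with all other tests.

\begin{Thm}\label{main3}
Consider a local sequence with limit $(\lambda,\eta,c)$. Take any sequence of tests whose maximal rejection probability over the unstable models in $\cC^*_{p_n}(2A)$ is at most $\gamma+o(1)$. Let $\pi^*$ be the upper limit of their powers along the local sequence.
\begin{itemize}
\item[\rm(i)] Suppose that $\eta=0$ and $\lambda=1$, or that $\lambda=0$, $p_n\geq2$ and the innovations are Poisson. Then $\pi^*\leq\pi(\lambda,\eta,c)$.
\item[\rm(ii)] If $\eta>0$ and $c\leq1$, then $\pi^*\leq\pi(1,\eta,c)+Cc^2$, where $C$ depends only on $\eta$ and $\gamma$.
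\item[\rm(iii)] Suppose that $\lambda=0$, that the innovations are Poisson, and that the level condition holds over $\cC^*_{\lfloor\kappa n\rfloor}(2A)$ for some $\kappa\in(0,1)$. Then
\[
 \pi^*\leq\Phi\Big(z_\gamma+c\sqrt{(1-\kappa)^3(1+3\kappa)/12}\Big),
\]
which is strictly less than $\pi(0,0,c)$ if $c>0$.
\end{itemize}
\end{Thm}

Theorem \ref{main3} is proved in Section \ref{sec_bounds}.

\begin{Rem}
The proof uses the level condition at a single model for each $n$, as in the power envelope of Elliott et al.\ \cite{ERS}. So in case (i) the test $\psi_n$ is asymptotically as powerful as the Neyman--Pearson test between two completely specified models, and not knowing the order, the period and the coefficients costs nothing. In case (ii), $\pi(1,\eta,c)-\gamma$ has exact order $c$ as $c\downarrow0$, so $\psi_n$ is locally most powerful. By (iii), the optimality in (i) cannot be extended from $p=o(n)$ to orders proportional to $n$.
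\proofend
\end{Rem}

\begin{Rem}
We do not claim that $\psi_n$ is optimal for $0<\lambda<1$, or for $\lambda=0$ with other innovation laws, and we describe its power only along local sequences. It uses a slowly growing number of blocks, and we make no claim about its accuracy in moderate samples.
\proofend
\end{Rem}

Section \ref{sec_tests} introduces the tests and the identity behind them. Sections \ref{sec_minimax}, \ref{sec_exact} and \ref{sec_bounds} contain the proofs of the three theorems in turn.

\section{Test statistics}\label{sec_tests}

Let $\cF_k:=\sigma(X_j:j\leq k)$ and
\[
 M_k:=X_k-\sum_{i=1}^p\alpha_iX_{k-i}-\mu,\qquad N_k:=\sum_{j=1}^kM_j,\qquad S_k:=\sum_{j=1}^kX_j .
\]
Given $\cF_0$, the process $N$ is a square integrable martingale, and $\langle N\rangle_k=\sum_{j=1}^kv_j$ with
\[
 v_k:=\EE(M_k^2\mid\cF_{k-1})=\tau^2+\sum_{i=1}^p\alpha_i(1-\alpha_i)X_{k-i}.
\]
For a vector $w=(w_0,\dots,w_{p-1})$ and a sequence $x$, write $(w*x)_k:=\sum_{j=0}^{p-1}w_jx_{k-j}$. Put $T_j:=\sum_{i>j}\alpha_i$, so that $\sum_{j=0}^{p-1}T_j=m$, and let $Y:=T*X$. For unstable INAR(2) models this is the combination $X_k+\alpha_2X_{k-1}$ used in \cite{BIP14}. Since $Y_k-Y_{k-1}=(1-\delta)X_k-\sum_i\alpha_iX_{k-i}$, we have
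\begin{equation}\label{Y}
 Y_k=Y_0+\mu k-\delta S_k+N_k,\qquad k\geq0 .
\end{equation}

So under the null hypothesis some moving average of the data is a straight line plus a martingale. Our tests search over all probability vectors $w$ for a moving average close to a line. The vector found need not be close to $T/m$. We use only that convolutions commute:
\begin{equation}\label{commute}
 T*(w*X)=w*Y .
\end{equation}
An identity of this kind underlies the cross-relation method of blind channel identification (Xu et al.\ \cite{XLTK}). Here $T$ and $w$ are nonnegative, so they multiply supremum norms by at most $m$ and $1$, however $w$ depends on the data. For this reason the search over $p$ weights causes no loss.

\begin{Def}
Put $\Xi:=n+S_n$, $C_0:=80A^3/\gamma$ and $b:=\sqrt{C_0\Xi}$. The test $\varphi_U$ accepts the null hypothesis if and only if there are a probability vector $w$ and real numbers $a$ and $\nu\geq1/(Ap)$ such that
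\begin{equation}\label{LP}
 |(w*X)_k-a-\nu k|\leq\nu b,\qquad p\leq k\leq n .
\end{equation}
The test $\varphi_Z$ is defined in the same way, except that $a=0$ and that \eqref{LP} is required for $0\leq k\leq n$, with $X_j=0$ for $j\leq0$.
\end{Def}

Next we construct $\psi_n$. Let $(\widehat w,\widehat a,\widehat\nu)$ be any minimizer of $\max_{p\leq k\leq n}|(w*X)_k-a-\nu k|$ over probability vectors $w$ and real $a$, $\nu$. Put
\[
 K:=\lfloor(n/p)^{1/8}\rfloor,\quad J:=\lfloor\sqrt K\rfloor,\quad h:=\lceil\sqrt{np}\,\rceil,\quad
 t_j:=j/K,\quad k_j:=\lfloor nt_j\rfloor,
\]
and define
\[
 \overline F_j:=\frac1h\sum_{i=0}^{h-1}(\widehat w*X)_{k_j-i}\quad(1\leq j\leq K),\qquad
 D_j:=\overline F_j-\overline F_{j-1}\quad(2\leq j\leq K).
\]
Averaging before differencing is familiar from Jacod et al.\ \cite{JLMPV}. Sums over blocks run over $2\leq j\leq K$ unless stated otherwise. With $\overline D$ the arithmetic mean of the $D_j$, let
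\[
 Q_l:=\sum_{j=2}^l(D_j-\overline D)^2,\qquad
 \widehat s:=\min\Big\{1,\frac{KQ_J}{JQ_K}+K^{-1/4}\Big\},\qquad
 g_s(t):=s+2(1-s)t .
\]
We regress $D_j$ on time with the weights $\omega_j:=1/g_{\widehat s}(t_j)$. They interpolate between equal weights and the inverse time weights that Lu \cite{Lu} proposed in place of the state dependent weights of Wei and Winnicki \cite{WeiWin}. Put
\[
 \overline t:=\frac{\sum\omega_jt_j}{\sum\omega_j},\qquad
 \widetilde D:=K\frac{\sum\omega_jD_j}{\sum\omega_j},\qquad
 \widehat I:=\frac1K\sum\omega_j(t_j-\overline t)^2,\qquad
 \widehat\eta:=\Big(\frac{nQ_K}{2\widetilde DS_n}\Big)^{1/2}.
\]

\begin{Def}
The test $\psi_n$ rejects the null hypothesis if and only if $K\geq4$, $k_1\geq2p+h$, $Q_K>0$, $\widetilde D>0$ and
\[
 \cT_n:=\frac{\sum\omega_j(t_j-\overline t)D_j}{\widetilde D\,\widehat\eta\,\widehat I^{1/2}}\leq z_\gamma(\widehat\eta).
\]
\end{Def}

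We close the section with elementary renewal bounds, which do not involve the period. Let $u_k:=0$ for $k<0$, $u_0:=1$, and $u_k:=\sum_i\alpha_iu_{k-i}$ for $k\geq1$. Put $U_k:=\sum_{j<k}u_j$.

\begin{Lem}\label{lem_renewal}
For $k\geq1$ we have $0\leq u_k\leq1$,
\begin{equation}\label{renewal}
 \frac{k}{m+\delta k}\leq U_k\leq\min\Big\{\frac{k+p}{m},\frac1\delta\Big\}
\end{equation}
(with $1/0:=\infty$), and
\begin{equation}\label{MA}
 X_k=X_k^0+\mu U_k+\sum_{j=1}^ku_{k-j}M_j ,
\end{equation}
where $X_k^0$ is a linear combination of the initial values with nonnegative coefficients of sum at most one.
\end{Lem}

\noindent{\bf Proof.}
The bounds on $u_k$ and formula \eqref{MA} follow by induction, with $X^0$ the solution of the homogeneous recursion. The sequence $U$ is nondecreasing and $U_k=1+\sum_i\alpha_iU_{k-i}\leq1+(1-\delta)U_k$, so $\delta U_k\leq1$. As in \eqref{Y}, $(T*U)_k+\delta\sum_{j=1}^kU_j=k$. Monotonicity gives $k\leq(m+\delta k)U_k$ and $mU_k\leq(T*U)_{k+p}\leq k+p$.
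\proofend

\section{Proofs for the case {\mathversion{bold}$p\leq n/4$}}\label{sec_minimax}

In this section $2\leq p\leq n/4$, all models belong to $\cC_p(A)$, and $\lesssim$ denotes inequality up to a factor depending only on $A$ and $\gamma$.

\begin{Pro}\label{pro_level}
Under the null hypotheses of {\rm(Z)} and {\rm(U)}, respectively, the tests $\varphi_Z$ and $\varphi_U$ reject with probability at most $\gamma$.
\end{Pro}

\noindent{\bf Proof.}
Let $q:=0$ for $\varphi_Z$ and $q:=p$ for $\varphi_U$. We argue conditionally on $\cF_q$. Put $N^*:=\max_{q\leq k\leq n}|N_k-N_q|$, and note that in both cases
\begin{equation}\label{bracket}
 \langle N\rangle_n-\langle N\rangle_q\leq\tau^2n+S_n\leq A\,\Xi .
\end{equation}
By \eqref{Y}, the choice $w=T/m$, $\nu=\mu/m$, $a=(Y_q-\mu q)/m$ is feasible if $N^*\leq\mu b$. If $b>n$, then any $w$ is feasible with $a=0$ and $\nu$ large. Hence rejection implies
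\[
 N^*>\mu b\qquad\text{and}\qquad b\leq n .
\]

If $b\leq n$, then the left side of \eqref{bracket} is at most $An^2/C_0$. Stop the martingale just before its predictable variation exceeds this value. Doob's inequality then gives
\[
 \PP(N^*>\mu n/8,\ b\leq n\mid\cF_q)\leq\frac{64A}{\mu^2C_0}\leq\frac{64A^3}{C_0}.
\]

Now suppose $N^*\leq\mu n/8$. Then $Y_k\geq Y_q+\mu n/8$ for $n/2<k\leq n$. These $Y_k$ involve only $X_{q+1},\dots,X_n$, so
\[
 m(S_n-S_q)\geq\sum_{n/2<k\leq n}Y_k\geq\frac n2\Big(Y_q+\frac{\mu n}8\Big).
\]
On the other hand,
\[
 m\EE(S_n-S_q\mid\cF_q)\leq\sum_{k=q+1}^{n+p-1}\EE(Y_k\mid\cF_q)\leq\frac{5n}4\Big(Y_q+\frac{5\mu n}8\Big).
\]
Thus $\Xi\geq\EE(\Xi\mid\cF_q)/13$ on the event $\{N^*\leq\mu n/8\}$, and there rejection implies $(N^*)^2>\mu^2C_0\EE(\Xi\mid\cF_q)/13$. By \eqref{bracket} and Doob's inequality, this has conditional probability at most $13A^3/C_0$. The total is at most $77A^3/C_0\leq\gamma$.
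\proofend

\begin{Pro}\label{pro_power}
Under the alternatives of {\rm(Z)} and {\rm(U)}, respectively,
\[
 \PP(\varphi_Z\text{ accepts})\lesssim\frac{m}{(\delta n)^2}+\frac1{\delta n},\qquad
 \PP(\varphi_U\text{ accepts})\lesssim\frac{p^2}{(\delta n)^3}+\frac1{\delta n}.
\]
\end{Pro}

\noindent{\bf Proof.}
Put $\|N\|:=\max_{k\leq n}|N_k|$ and $\overline m:=m+\delta n$. Since $m\leq(1-\delta)p$, we have $\overline m\leq n$. Suppose that $(w,a,\nu)$ is feasible, and write $F:=w*X$ and $R_k:=F_k-a-\nu k$. Insert \eqref{Y} into \eqref{commute} and use $(w*S)_k-(w*S)_p=\sum_{j=p+1}^kF_j$. For $2p\leq k\leq n$ we obtain
\[
 \frac{\delta\nu}2k^2+a_1k+a_0=(w*N)_k-(T*R)_k-\delta\sum_{j=p+1}^kR_j,
\]
where $a_0$ and $a_1$ do not depend on $k$. The right side has modulus at most $\|N\|+\overline m\nu b$. Take the second difference at the points $n$, $n-\ell$, $n-2\ell$, where $\ell:=\lfloor n/4\rfloor\geq n/8$. The left side gives $\delta\nu\ell^2$, hence
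\begin{equation}\label{curv}
 \delta n^2\leq256\big(\|N\|/\nu+\overline m\,b\big).
\end{equation}

In problem (U), induction gives $\EE(X_k)\leq\mu/\delta$ for all $k$. So $\EE(b^2)\lesssim n/\delta$ and $\EE(\|N\|^2)\leq4\EE(\langle N\rangle_n)\lesssim n/\delta$. As $1/\nu\leq Ap$ and $m\leq p$, acceptance implies $\delta n^2\lesssim(p+\delta n)(\|N\|+b)$. By Chebyshev's inequality, this has probability $\lesssim(p+\delta n)^2/(\delta n)^3$.

In problem (Z), Lemma \ref{lem_renewal} gives $\EE(X_k)\lesssim n/\overline m$ for $k\leq n$, hence
\begin{equation}\label{zeromom}
 \EE(b^2)+\EE(\|N\|^2)\lesssim n^2/\overline m .
\end{equation}
Now $F_k\leq\nu(n+b)$ for all $k\leq n$, so by \eqref{Y} and \eqref{commute},
\[
 \overline m\nu(n+b)\geq(T*F)_n+\delta\sum_{k=1}^nF_k=\big(w*(Y+\delta S)\big)_n\geq\frac{3\mu n}4-\|N\| .
\]
By \eqref{zeromom}, outside an event of probability $\lesssim1/\overline m\leq1/(\delta n)$ we have $b\leq n$ and $\|N\|\leq\mu n/4$, and then $\nu\geq\mu/(4\overline m)$. In that case \eqref{curv} gives $\delta n^2\lesssim\overline m(\|N\|+b)$. By \eqref{zeromom}, this has probability $\lesssim\overline m/(\delta n)^2$.
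\proofend

\medskip
For the lower bound in problem (U) we need to compare binomial laws with different numbers of trials. We write $\KL$ for the Kullback--Leibler divergence.

\begin{Lem}\label{lem_binom}
Let $B\in\NN$, $0<\delta\leq1/2$ and $\alpha:=(1-\delta)/p$. Then
\[
 \KL\big(\Bin(B,1/p)\,\big\|\,\Bin(B+p,\alpha)\big)\leq\frac{2+4p\,(\delta B/p-1+\delta)^2}{B+p}.
\]
\end{Lem}

\noindent{\bf Proof.}
Put $x:=B/p$ and $\overline\alpha:=x/(B+p)$. The laws $\Bin(B,1/p)$ and $\Bin(B+p,\overline\alpha)$ both have mean $x$, so the divergence equals
\[
 \KL\big(\Bin(B,1/p)\,\big\|\,\Bin(B+p,\overline\alpha)\big)
 +(B+p)\KL\big(\Bin(1,\overline\alpha)\,\big\|\,\Bin(1,\alpha)\big).
\]
The second term is at most $(B+p)(\overline\alpha-\alpha)^2/(\alpha(1-\alpha))$, where $(B+p)(\overline\alpha-\alpha)=\delta B/p-1+\delta$ and $\alpha(1-\alpha)\geq1/(4p)$.

For the first term, let $f(y):=x\log(x/y)+(y-x)\log(1-x/y)$ for $y>x$. Its derivative $f'(y)=\log(1-x/y)$ is increasing. We have $\binom Bj/\binom{B+p}j=\prod_{i=1}^p(1-j/(B+i))$, whose logarithm is concave in $j$. By Jensen's inequality, the first term is at most
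\[
 \sum_{i=1}^pf'(B+i)+f(B)-f(B+p)\leq f'(B+p)-f'(B)=\log\frac{1-\overline\alpha}{1-1/p}\leq\frac2{B+p}.
\]
The last step uses $1/p-\overline\alpha=1/(B+p)$.
\proofend

\medskip
\noindent{\bf Proof of Theorem \ref{main1}.}
The upper bounds follow from Propositions \ref{pro_level} and \ref{pro_power}, since $m\leq p$. For each lower bound it suffices to find a null model and an alternative, with $\delta$ of the asserted order, whose samples are at total variation distance less than $1-2\gamma$. Let $\epsilon\in(0,1)$ be a small constant depending on $\gamma$.

In problem (Z), take $\vare_k\equiv1$ and $\delta:=\epsilon\sqrt p/n$. Compare $\alpha_{p-1}=\alpha_p=1/2$ with $\alpha_{p-1}=\alpha_p=(1-\delta)/2$, the other coefficients being zero. At these two lags at most $2S_n$ Bernoulli variables are used, and each contributes the divergence $-\frac12\log(1-\delta^2)\leq\delta^2$. By the chain rule and \eqref{renewal}, the divergence between the laws of the sample is at most $2\delta^2\EE(S_n)\leq4\delta^2n^2/p=4\epsilon^2$, the expectation being taken under the null model. Pinsker's inequality gives the claim.

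In problem (U), put $L:=\lceil n/(\epsilon p^{2/3})\rceil\geq n/p$ and $\delta:=1/(L+1)\geq\epsilon p^{2/3}/(3n)$. Let all initial values equal $L$. The null model has $\alpha_i=1/p$ for all $i$, and $\vare_k\equiv1$. The alternative has $\alpha_i=\alpha:=(1-\delta)/p$ for all $i$, and $\vare_k-1\sim\Bin(p,\alpha)$. Both models are admissible. Given the past, and with $B_k:=X_{k-1}+\dots+X_{k-p}$, the law of $X_k-1$ is $\Bin(B_k,1/p)$ in the first model and $\Bin(B_k+p,\alpha)$ in the second. Since $1-\delta=\delta L$, Lemma \ref{lem_binom} shows that on $\{B_k\geq pL/4\}$ the conditional divergence is
\begin{equation}\label{onestep}
 \lesssim\frac1{pL}+\frac{(B_k/p-L)^2}{L^3}.
\end{equation}

We now compute under the null model. There $u_j=p^{-1}(1+1/p)^{j-1}$ for $1\leq j\leq p$, and each later term is the mean of its $p$ predecessors. Thus $u_j\leq3/p$ for $j\geq1$. By \eqref{MA} with $X_k^0=L$,
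\[
 B_k/p-L=\sum_{j=1}^{k-1}u_{k-j}(1+M_j).
\]
Hence, for $k\leq n$, we get $\EE(v_k)\leq\EE(B_k/p)\leq4L$ and $\EE\big((B_k/p-L)^2\big)\leq9(n^2+4nL)/p^2$.

Let $\theta$ be the first $k$ with $B_{k+1}<pL/4$, which is a stopping time. Since $B_{k+1}\geq Y_k\geq pL/2+N_k$, Doob's inequality gives $\PP(\theta<n)\leq64n/(p^2L)\lesssim\epsilon$. By \eqref{onestep}, the divergence between the two laws stopped at $\min\{\theta,n\}$ is
\begin{equation}\label{totalKL}
 \lesssim\frac{n}{pL}+\frac{n^2}{p^2L^2}+\frac{n^3}{p^2L^3}\lesssim\epsilon .
\end{equation}
The total variation distance of the unstopped laws is at most that of the stopped laws plus $\PP(\theta<n)$. So it is $\lesssim\sqrt\epsilon$, and the proof is complete.
\proofend

\begin{Rem}\label{rem_mu}
Subtract one from the innovations in both of the last two models. The term $n^3/(p^2L^3)$ then disappears from \eqref{totalKL}, and we may take $L=\lceil n/(\epsilon p)\rceil$. Hence, if the null hypothesis in (U) admitted $\mu=0$, distances smaller than a constant multiple of $p/n$ could not be detected.
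\proofend
\end{Rem}

\section{Proofs for the case {\mathversion{bold}$p=o(n)$}}\label{sec_exact}

In this section and the next we fix a local sequence. The constants in $\lesssim$ may also depend on $\sup_nc_n$, and $\|\cdot\|_r$ is the norm of $L_r(\PP)$. Note that $\delta=c_n\eta_nm/n\to0$. We first find the limit of the unobserved process $Y$. Then we show that the $D_j$ reproduce its increments up to a common factor, and finally we deal with the estimated weights.

Put $x_k:=(k+p)/m\geq1$. Lemma \ref{lem_renewal} gives $\EE(X_k)\lesssim x_k$ and
\begin{equation}\label{varX}
 \EE\Big(\sum_{j=1}^ku_{k-j}M_j\Big)^2\leq U_k\max_{j\leq k}\EE(v_j)\lesssim x_k(1+\sigma^2x_k).
\end{equation}
Hence $\|X_k\|_2\lesssim x_k$. A sum of independent Bernoulli variables with variance $v$ has fourth central moment at most $3v^2+v$. So $\EE(M_k^4\mid\cF_{k-1})\lesssim1+v_k^2$ and $\|M_k\|_4^2\lesssim1+\sigma^2x_k$. By \eqref{param} and the inequalities of Burkholder and Minkowski, for $0\leq k<l\leq n$,
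\begin{equation}\label{incr}
 \frac{\|N_l-N_k\|_4^2}{V}\lesssim\frac{l-k}n\Big(1-\lambda_n+\frac{l+p}n\Big),\qquad
 \frac{\delta\|S_l-S_k\|_2}{\sqrt V}\lesssim\frac{l-k}n\cdot\frac{l+p}n .
\end{equation}
Put $G_k:=N_k-\delta S_k$, and define, for $t\in[0,1]$,
\[
 \cM^n_t:=\frac{N_{\lfloor nt\rfloor}}{\sqrt V},\qquad
 \cZ^n_t:=\frac{G_{\lfloor nt\rfloor}}{\sqrt V},\qquad
 \cY^n_t:=\frac{Y_{\lfloor nt\rfloor}}{\mu n}.
\]

\begin{Lem}\label{lem_FCLT}
For each $t\in[0,1]$,
\begin{equation}\label{sums}
 \frac{mS_{\lfloor nt\rfloor}}{\mu n^2}=\int_0^t\cY^n_r\,\dd r+\oP(1),\qquad
 \frac{\langle N\rangle_{\lfloor nt\rfloor}}V=\int_0^t(1-\lambda+2\lambda\cY^n_r)\,\dd r+\oP(1).
\end{equation}
Moreover, $(\cM^n,\cZ^n,\cY^n)\distr(\cM,\cZ,\cY)$ in the Skorokhod space, where $\cM$ is a continuous martingale started at zero and
\begin{equation}\label{limit}
 \langle\cM\rangle_t=\int_0^t(1-\lambda+2\lambda\cY_r)\,\dd r,\qquad
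 \cZ_t=\cM_t-c\int_0^t\cY_r\,\dd r,\qquad \cY_t=t+\eta\cZ_t\geq0 .
\end{equation}
If $\eta=0$, then $\cM$ is Gaussian. If $\eta>0$, then $\cY_1$ has the law of $\Gamma_\eta(1-\ee^{-\eta c})/(\eta c)$.
\end{Lem}

\noindent{\bf Proof.}
Shifting the summation range in $S_k$ backwards by at most $p$ steps changes the sum by $O(pn/m)$ in $L_1$. Therefore
\[
 \Big\|mS_k-\sum_{j=0}^{k-1}Y_j\Big\|_1\lesssim pn,\qquad
 \|\langle N\rangle_k-\tau^2k-\sigma^2S_k\|_1\lesssim\frac{\sigma^2pn}m\lesssim\frac{Vp}n,
\]
which gives \eqref{sums}. By \eqref{Y} and $\EE(Y_0)\lesssim p$, we have $\cY^n_t=t+\eta_n\cZ^n_t+\oP(1)$ uniformly in $t$.

By \eqref{incr} and Kolmogorov's criterion, the sequence is tight and its limit points are continuous. The martingales $\cM^n_t$ and $(\cM^n_t)^2-\langle N\rangle_{\lfloor nt\rfloor}/V$ are bounded in $L_2$, so their limits are martingales for the filtration of the limit triple. Hence every limit point satisfies \eqref{limit}. If $\eta=0$, then $\langle\cM\rangle$ is deterministic, and L\'evy's theorem determines the law. If $\eta>0$, then $\lambda=1$ and $\cY$ is a weak solution of
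\[
 \dd\cY_t=(1-\eta c\cY_t)\,\dd t+\eta\sqrt{2\cY_t}\,\dd\cW_t,\qquad\cY_0=0,
\]
with a standard Wiener process $\cW$. This square-root equation has a unique solution in law, and its marginal at time one is the stated gamma law, see Ikeda and Watanabe \cite[Chapter IV, Example 8.2]{IkeWat}. In this case $\cY$ determines $\cZ$ and $\cM$.
\proofend

\medskip
The next lemma is the main step. Write $\Delta_j\cZ^n:=\cZ^n_{t_j}-\cZ^n_{t_{j-1}}$, and similarly for $\cM^n$. Note that $K\to\infty$, $p/n\leq K^{-8}$, and $k_1\geq2p+h$ for large $n$.

\begin{Lem}\label{lem_reconstruct}
For large $n$ and $2\leq j\leq K$,
\[
 \frac m{\mu n}D_j=\frac1K+\eta_n\zeta_j,\qquad\text{where}\quad
 \zeta_j=\Delta_j\cZ^n+r_j\quad\text{and}\quad\EE|r_j|\lesssim K^{-2}.
\]
\end{Lem}

\noindent{\bf Proof.}
Put $R_k:=(\widehat w*X)_k-\widehat a-\widehat\nu k$ and $G^*:=\max_{k\leq n}|G_k|$. The triple $(T/m,Y_0/m,\mu/m)$ competes in the minimization, so \eqref{Y} gives $m|R_k|\leq G^*$ for $p\leq k\leq n$. By \eqref{commute}, the expression
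\[
 m\widehat\nu k+(T*R)_k-\mu k-(\widehat w*G)_k
\]
does not depend on $k\in\{2p,\dots,n\}$. Average it over $k_j-h<k\leq k_j$. A shift by at most $p$ steps changes the average of $R$ by at most $2pG^*/(mh)$. Hence the averages of $T*R$ and of $mR$ differ by at most $2pG^*/h$. Thus there is a random variable $a^*$, not depending on $j$, such that
\[
 |m\overline F_j-a^*-\mu k_j-G_{k_j}|\leq\frac{2p}hG^*+\max_{0\leq i\leq h+p}|G_{k_j-i}-G_{k_j}| .
\]
By \eqref{incr}, Doob's inequality and the monotonicity of $S$, the right side has expectation $\lesssim\sqrt V\,(p/h+\sqrt{h/n})\lesssim\sqrt VK^{-2}$. Replacing $k_j$ by $nt_j$ in the term $\mu k_j$ costs at most $\mu\lesssim\sqrt VK^{-4}$. Taking differences in $j$ gives the claim.
\proofend

\medskip
Put $s_n:=\min\{1,1-\lambda_n+K^{-1/4}\}$.

\begin{Lem}\label{lem_var}
We have $\displaystyle\frac{m^2Q_K}V=1-\lambda+2\lambda\int_0^1\cY^n_t\,\dd t+\oP(1)$ and $\widehat s/s_n\stoch1$.
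\end{Lem}

\noindent{\bf Proof.}
Let $l\in\{J,K\}$. By Lemma \ref{lem_reconstruct}, $m^2Q_l/V=\sum_{j=2}^l(\zeta_j-\overline\zeta)^2$, where the mean $\overline\zeta$ of $\zeta_2,\dots,\zeta_K$ is $\OP(1/K)$. By \eqref{incr}, $\|\Delta_j\cZ^n-\Delta_j\cM^n\|_2\lesssim1/K$. Also $\sum|r_j|=\OP(1/K)$. The triangle inequality for the Euclidean norm gives
\begin{equation}\label{Qroot}
 \Big(\frac{m^2Q_l}V\Big)^{1/2}=\Big(\sum_{j=2}^l(\Delta_j\cM^n)^2\Big)^{1/2}+\OP\Big(\frac{\sqrt l}K\Big).
\end{equation}
The variables $(\Delta_j\cM^n)^2-(\langle N\rangle_{k_j}-\langle N\rangle_{k_{j-1}})/V$ are martingale differences. So by \eqref{incr},
\begin{equation}\label{QV}
 \sum_{j=2}^l(\Delta_j\cM^n)^2=\frac{\langle N\rangle_{k_l}-\langle N\rangle_{k_1}}V
 +\OP\Big(\frac{\sqrt l}K(1-\lambda_n+t_l)\Big).
\end{equation}
For $l=K$, these formulas and \eqref{sums} prove the first claim.

For $l=J$, the first term on the right of \eqref{QV} equals $(1-\lambda_n)(k_J-k_1)/n+\OP(J^2/K^2)$. Since $1-\lambda_n\leq s_n$ and $J/K=o(s_n)$, formulas \eqref{Qroot} and \eqref{QV} yield
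\[
 \frac KJ\cdot\frac{m^2Q_J}V=1-\lambda_n+\oP(s_n).
\]
If $\eta=0$, then $m^2Q_K/V\stoch1$. If $\eta>0$, then $m^2Q_K/V$ has an almost surely positive limit in law, and $1-\lambda_n=O(1/n)=o(s_n)$. In both cases $KQ_J/(JQ_K)=1-\lambda_n+\oP(s_n)$, which proves the second claim.
\proofend

\medskip
\noindent{\bf Proof of Theorem \ref{main2}.}
Every sequence of unstable models in $\cC^*_{p_n}(A)$ has a subsequence that is local with $c=0$. Our arguments apply equally along subsequences, and $\pi(\lambda,\eta,0)=\gamma$. So it suffices to prove the second assertion.

For $s\in(0,1]$ and $t\in[0,1]$ we have $\max\{s,t\}\leq g_s(t)\leq2$ and $|s\,\partial_sg_s(t)|\leq g_s(t)$. By \eqref{incr} and Lemma \ref{lem_reconstruct},
\[
 \EE\big((\Delta_j\cM^n)^2\big)\lesssim g_{s_n}(t_j)/K,\qquad\EE|\zeta_j-\Delta_j\cM^n|\lesssim t_j/K .
\]
Using orthogonality for the martingale part and the Cauchy--Schwarz inequality for the rest, we get, for any deterministic numbers $\beta_j$,
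\begin{equation}\label{weights}
 \EE\Big|\sum\beta_j\zeta_j\Big|\lesssim\Big(\frac1K\sum\beta_j^2\,g_{s_n}(t_j)\Big)^{1/2}.
\end{equation}
Put
\[
 H_i(s):=\frac1K\sum\frac{t_j^i}{g_s(t_j)}\quad(i=0,1,2),\qquad
 \Sigma_i(s):=\sum\frac{t_j^i\,\zeta_j}{g_s(t_j)}\quad(i=0,1).
\]
Then $H_0\geq1/4$ and $H_1,H_2\leq1$. If $|\log(s/s_n)|\leq\log2$, then $|s\,\partial_s(1/g_s)|\leq1/g_s\leq2/g_{s_n}$. For such $s$, inequality \eqref{weights} gives
\[
 \EE|\Sigma_i(s)|+\EE|s\Sigma_i'(s)|\lesssim H_{2i}(s_n)^{1/2}.
\]
Integrate with respect to $\log s$. For $\epsilon\leq\log2$, the supremum of $|\Sigma_i(s)-\Sigma_i(s_n)|$ over $|\log(s/s_n)|\leq\epsilon$ then has expectation $\lesssim\epsilon H_{2i}(s_n)^{1/2}$. Hence Lemma \ref{lem_var} implies
\begin{equation}\label{plug}
 \Sigma_i(\widehat s)=\Sigma_i(s_n)+\oP\big(H_{2i}(s_n)^{1/2}\big),\qquad H_i(\widehat s)/H_i(s_n)\stoch1 .
\end{equation}

If $\lambda=1$, then $s_n\to0$ and $H_0(s_n)\to\infty$. If $\lambda<1$, then $\eta_n\to0$. In both cases,
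\[
 \frac m{\mu n}\widetilde D=1+\eta_n\frac{\Sigma_0(\widehat s)}{H_0(\widehat s)}
 =1+\OP\big(\eta_nH_0(s_n)^{-1/2}\big)\stoch1 .
\]
Together with \eqref{sums} and Lemma \ref{lem_var}, this gives
\[
 \frac{\widehat\eta^{\,2}}{\eta_n^2}\distr\frac{1-\lambda+2\lambda\int_0^1\cY_t\,\dd t}{2\int_0^1\cY_t\,\dd t}=1,
\]
because either $\lambda=1$ or $\cY_t\equiv t$. So the side conditions in the definition of $\psi_n$ hold with probability tending to one, $z_\gamma(\widehat\eta)\stoch z_\gamma(\eta)$, and
\[
 \cT_n=(1+\oP(1))\,\widehat I^{-1/2}\big(\Sigma_1(\widehat s)-\overline t\,\Sigma_0(\widehat s)\big).
\]
Here $\overline t=H_1/H_0$ and $\widehat I=H_2-H_1^2/H_0$, evaluated at $\widehat s$.

Suppose $\lambda<1$. Then $g_{s_n}$ converges uniformly to the positive function $g(t):=1-\lambda+2\lambda t$. Thus $\widehat I\stoch I(\lambda)$, and $\overline t$ converges in probability to the minimizer $x$ in the definition of $I(\lambda)$. By \eqref{weights}, \eqref{plug}, summation by parts and Lemma \ref{lem_FCLT},
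\[
 \Sigma_1(\widehat s)-\overline t\,\Sigma_0(\widehat s)\distr\int_0^1\frac{t-x}{g(t)}\,\dd\cZ_t
 \sim\cN\big(-cI(\lambda),I(\lambda)\big).
\]
Hence $\cT_n\distr\cN(-c\sqrt{I(\lambda)},1)$.

Suppose $\lambda=1$. Then $\overline t\,\Sigma_0(\widehat s)=\OP(H_0(s_n)^{-1/2})\stoch0$. The functions $t/g_{s_n}(t)$ are bounded by one and converge to $1/2$ uniformly on compact subsets of $(0,1]$. So $\widehat I\stoch1/4$, and \eqref{weights} and \eqref{plug} give $\Sigma_1(\widehat s)=\frac12\sum\zeta_j+\oP(1)=\frac12\cZ_1^n+\oP(1)$. Hence $\cT_n\distr\cZ_1$. This limit has law $\cN(-c/2,1)$ if $\eta=0$, and it equals $(\cY_1-1)/\eta$ if $\eta>0$.

All these limit laws are continuous, so the rejection probability converges to $\pi(\lambda,\eta,c)$.
\proofend

\section{Proofs of the power bounds}\label{sec_bounds}

All expectations below refer to the local sequence unless stated otherwise. Let $\Lambda_n$ be the likelihood ratio of another law with respect to the $n$th model, on a space that also records the Bernoulli variables and innovations used in \eqref{INAR}. Suppose that the given tests $\phi_n$ reject with probability at most $\gamma+o(1)$ under these other laws, and that $\Lambda_n\distr\Lambda$. For $y>0$ we have $\phi_n\leq y\Lambda_n\phi_n+(1-y\Lambda_n)^+$, and therefore
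\begin{equation}\label{NP}
 \pi^*\leq y\gamma+\EE\big((1-y\Lambda)^+\big).
\end{equation}
If $\log\Lambda\sim\cN(-v^2/2,v^2)$ with $v\geq0$, the choice $y=\exp(-v^2/2-vz_\gamma)$ gives
\begin{equation}\label{NPG}
 \pi^*\leq\Phi(z_\gamma+v).
\end{equation}

\noindent{\bf Proof of Theorem \ref{main3}.}
First we consider the case $\lambda=1$. Put $\vartheta:=\delta/\sigma^2=c_n/(2\lambda_n\sqrt V)$, which tends to zero. Replace each $\alpha_i$ by $\alpha_i+\vartheta\alpha_i(1-\alpha_i)$, and keep the innovations and the initial values. The new model is unstable and belongs to $\cC_{p_n}^*(A)$. Its likelihood ratio is
\[
 \Lambda_n=\prod\big(1+\vartheta(\xi_{k,i,j}-\alpha_i)\big),
\]
the product being over $k\leq n$, $i\leq p$ and $j\leq X_{k-i}$. Since $\tau^2n=o(V)$, we have $\sum(\xi_{k,i,j}-\alpha_i)=N_n+\oP(\sqrt V)$. The sum $\sum(\xi_{k,i,j}-\alpha_i)^2$ differs from $\langle N\rangle_n-\tau^2n$ by a martingale of variance $O(V)$. Taylor's formula and Lemma \ref{lem_FCLT} give
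\[
 \log\Lambda_n\distr\log\Lambda:=\frac c2\cM_1-\frac{c^2}8\langle\cM\rangle_1 .
\]
If $\eta=0$, then \eqref{NPG} applies with $v=c/2=c\sqrt{I(1)}$. This proves the first case of (i).

If $\eta>0$, put $z:=z_\gamma(\eta)$ and $y:=\ee^{-cz/2}$. We use $1-y\Lambda\leq-\log(y\Lambda)$, $\cM_1\geq\cZ_1$ and $\EE(\langle\cM\rangle_1)\leq1$, where the last bound follows from $\EE(\cY_t)\leq t$. Then \eqref{NP} gives
\[
 \pi^*\leq\gamma\ee^{-cz/2}+\frac c2\EE\big((z-\cZ_1)^+\big)+\frac{c^2}8 .
\]
Let $f$ be the density of $\Gamma_\eta$ and $x:=1+\eta z$. Since $(uf(u))'=(1-u)f(u)/\eta^2$, we have $\int_0^x(1-u)f(u)\,\dd u=\eta^2xf(x)$. By Lemma \ref{lem_FCLT}, $1+\eta\cZ_1$ has the law of $(1-\eta c/2+O(c^2))\Gamma_\eta$. Hence $\EE((z-\cZ_1)^+)=z\gamma+\eta xf(x)+O(c)$, and
\[
 \pi^*\leq\gamma+\frac{c\eta xf(x)}2+O(c^2)=\pi(1,\eta,c)+O(c^2),
\]
with constants depending only on $\eta$ and $\gamma$. This proves (ii).

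Next we consider the case $\lambda=0$ with Poisson innovations. We treat (i) and (iii) together by putting $\kappa:=0$ in (i). Now $V/(\mu n)\to1$, $\sigma^2n/m\to0$ and $\delta n/m=c_n\eta_n\to0$. Since $\sigma^2\geq(1-\delta)(1-\max_i\alpha_i)$, the largest coefficient tends to one. In (i) we can thus choose a lag $i=i_n\in\{1,2\}$ with $\alpha_i\to0$. In (iii) we choose $i:=\lfloor\kappa n\rfloor$, with $\alpha_i=0$, and we set the additional initial values equal to zero. Put
\[
 f(t):=(t-\kappa)^+-\frac{(1-\kappa)^2}2,\qquad
 I_\kappa:=\int_0^1f(t)^2\,\dd t=\frac{(1-\kappa)^3(1+3\kappa)}{12}.
\]
The null model is obtained by replacing $\alpha_i$ with $\alpha_i+\delta$, and the Poisson mean $\mu$ with
\[
 \mu':=\mu-\frac{\delta\mu n(1-\kappa)^2}{2m}.
\]
As $\mu'/\mu\to1$, the level condition applies to this model for large $n$.

The thinning at lag $i$ in the null model can be done in two stages. First thin $X_{k-i}$ with probability $\alpha_i$, and let $X_k'$ be the number of failures. Then add a $\Bin(X'_k,\delta')$ variable, where $\delta':=\delta/(1-\alpha_i)$. We replace this variable by a Poisson variable with the same conditional mean. A Bernoulli and a Poisson variable of mean $\delta'$ can be coupled so that they differ with probability at most $(\delta')^2$. By Lemma \ref{lem_renewal}, applied to the null model, the replacement therefore changes the law of the sample in total variation by
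\[
 \lesssim\delta^2n^2/m=c_n^2\eta_n^2m\lesssim m/n\to0 .
\]
So the tests have asymptotic level $\gamma$ under the modified law too.

The modified law differs from the local model only in its innovations. Given the past and the first stage thinnings at time $k$, the innovation is Poisson with mean $\mu+\chi_k$ instead of $\mu$, where $\chi_k:=\delta'X_k'+\mu'-\mu$. Therefore
\[
 \log\Lambda_n=\sum_{k=1}^n\big(\vare_k\log(1+\chi_k/\mu)-\chi_k\big).
\]
Under the local model, Lemma \ref{lem_renewal} and \eqref{varX} give $\|X_k-\mu k/m\|_2=o(n/m)$, uniformly in $1\leq k\leq n$. The first stage thinning adds a variance of order at most $n/m$, and $n/m\to\infty$. Since $\delta\mu n/m=c_n\sqrt V/n$, we obtain
\[
 \max_{k\leq n}\big\|\chi_k-c\sqrt{\mu/n}\,f(k/n)\big\|_2=o(n^{-1/2}).
\]
In particular, $\max_k|\chi_k|\stoch0$. As $\vare_k$ is independent of the past and of $\chi_k$, Taylor's formula gives
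\[
 \log\Lambda_n=\frac c{\sqrt{\mu n}}\sum_{k=1}^nf(k/n)(\vare_k-\mu)
 -\frac{c^2}{2\mu n}\sum_{k=1}^nf(k/n)^2\vare_k+\oP(1).
\]
By Lyapunov's central limit theorem and Chebyshev's inequality, this converges in law to $\cN(-c^2I_\kappa/2,c^2I_\kappa)$. Now \eqref{NPG} yields $\pi^*\leq\Phi(z_\gamma+c\sqrt{I_\kappa})$. Finally, $I_0=1/12=I(0)$, and $I_\kappa$ is strictly decreasing in $\kappa$. This proves the second case of (i), and (iii).
\proofend

\end{document}
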